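\documentclass[letterpaper,11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator\per{per}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\Bin{Bin}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\re{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[Weighted exchangeability and resistance]{Weighted de Finetti theorems and effective resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We approximate the first $k$ terms of a finite weighted exchangeable sequence by a mixture of independent sequences when the weights overlap only locally. The factor $1/n$ in the theorems of Diaconis and Freedman is replaced by the effective resistance of a network computed from the sample, and we prove lower bounds of the same type. For log-Lipschitz weights on a cube of side $L$ in $\mathbb{R}^d$, with at least $m$ observations per unit cell, the worst error is of order $\min\{1,k(k+R_d(L))/m\}$, where $R_d(L)$ is $L$, $\log L$ or $1$ for $d=1$, $d=2$ or $d\ge3$. Hence de Finetti's theorem holds uniformly in the size of the domain if and only if $d\ge 3$. The main tool is a reverse Alexandrov--Fenchel inequality for permanents.
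\end{abstract}

\maketitle

%------------------------------------------------------------------
\section{Introduction}

\quad By de Finetti's theorem, an infinite exchangeable sequence is a mixture of i.i.d.\ sequences \cite{Aldous85, HS55}. Its finite form is due to Diaconis and Freedman \cite{DF80}. The first $k$ of $n$ exchangeable variables are within total variation distance $O(k^2/n)$ of such a mixture, the bound improves to $O(k/n)$ on a fixed finite alphabet, and both rates are optimal.

\quad Data collected under distribution shift are not exchangeable, but they are often {\em weighted exchangeable} \cite{TR19}: their law on $\X^n$ becomes symmetric after division by $\prod_i\lambda_i(x_i)$, for given weight functions $\lambda_i$. The role of i.i.d.\ sequences is then taken by {\em weighted i.i.d.} sequences, whose terms are independent with laws proportional to $\lambda_i(x)\mu(dx)$ for a common measure $\mu$. Put $r_i:=\inf\lambda_i/\sup\lambda_i$. The closest earlier results are the following.
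\begin{itemize}[itemsep=3pt]
\item
Barber, Cand\`es, Ramdas and Tibshirani \cite{BC24} proved that infinite weighted exchangeable sequences are mixtures of weighted i.i.d.\ sequences if $\sum_i r_i=\infty$. For finite $\X$ they found a necessary and sufficient condition on the weights, extending \cite{Lau88}; see also \cite{AP79}.
\item
Tang \cite[Theorem 4.1]{Tang} proved by thinning that the first $k$ of $n$ terms are within
\begin{equation}\label{eq:tang}
\frac{k(k-1)}{2\,(\min_{i\le k}r_i)\sum_{i=k+1}^n r_i}
\end{equation}
of such a mixture. He also raised the problem of finding finite bounds which lead, in the limit, to conditions that are necessary as well as sufficient.
\end{itemize}

\quad The bound \eqref{eq:tang} needs many weights that are nearly flat on the whole space. If each observation comes from its own small part of a large domain, then all the $r_i$ are negligible, and distant regions are linked only through long chains of overlapping weights. Our aim is to find out when such chains are enough.

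\quad The answer is in terms of an electrical network. We cut $\X$ into cells and give each pair of neighboring cells a conductance, which counts the observations in one cell that could as well have fallen in the other. Theorem \ref{thm:main} shows that the Diaconis--Freedman bounds persist with {\em effective resistance} in place of $1/n$, up to a collision term and a term that is exponentially small in the conductances. Nothing is assumed about how the weights vary from cell to cell. Theorem \ref{thm:lower} is a lower bound of the same type. On a finite alphabet the resistance gives the right order for independent samples with arbitrary weights (Corollary \ref{cor:twosided}), and its vanishing is necessary and sufficient in the infinite limit (Corollary \ref{cor:infinite}).

\quad The effect of geometry is clearest when each $\log\lambda_i$ is $1$-Lipschitz on $[0,L)^d$ and each unit cell holds at least $m$ observations. In the worst case, \eqref{eq:tang} is then informative only for $m$ exponentially large in $L$. Theorem \ref{thm:lip} shows that, for all values of the parameters, the worst error is of order
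\begin{equation}\label{eq:intro}
\min\left\{1,\ \frac{k^2}{m}+\frac{kR_d(L)}{m}\right\},
\qquad
R_d(L):=\begin{cases} L, & d=1,\\ \log L, & d=2,\\ 1, & d\ge3.\end{cases}
\end{equation}
So the weighted de Finetti theorem obeys the dichotomy of P\'olya's recurrence theorem. For $d\ge3$ the Diaconis--Freedman rate holds with the local sample size $m$, however large the domain is. For $d\le2$ no fixed local sample size suffices.

\quad The proof has a combinatorial part and a probabilistic part. The first reduces the problem to near equality in the Alexandrov--Fenchel inequality for permanents. The second reverses that inequality, by relating it to the problem of recovering angles from {\em independent} noisy measurements of their differences.

\quad Several ingredients are borrowed. The reduction to urns and the use of thinning follow \cite{BC24, Tang}, where there is one reference weight; we thin onto a network of references. Connectivity of an overlap graph is the identifiability condition in biased sampling \cite{GVW88}, and our conductances are the sums in the acceptance ratio method \cite{Ben76}. Expressing an off-diagonal correlation as a Hellinger affinity comes from the theory of Bose condensation \cite{PO56}, and the passage from counts to angles is the number--phase duality of quantum estimation \cite{Hol82}. For $d\ge3$ we use the unpredictable paths of \cite{BPP98, HM98} and the path estimator of \cite{AMMSS18}; related uses appear in \cite{GS22, PS14}. For periodic matrices, lower bounds on related ratios of permanents have been obtained by reflection positivity \cite{KTW26, Taggi22}. Our matrices have no symmetry.

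\quad Section \ref{sc2} collects the definitions. The combinatorial part is in Section \ref{sc3}, and the probabilistic part and the resistance bound are in Section \ref{sc4}. Section \ref{sc5} contains the lower bounds, and Section \ref{sc6} proves \eqref{eq:intro}.

%------------------------------------------------------------------
\section{Background on weighted urns and networks}
\label{sc2}

\quad Let $\X$ be a Polish space, let $\lambda_i:\X\to(0,\infty)$ be measurable, and fix $2\le k\le n$. We write $[n]:=\{1,\ldots,n\}$ and $|P-Q|_{TV}:=\sup_A|P(A)-Q(A)|$. For a measure $\mu$ with $0<\int\lambda_i\,d\mu<\infty$, let $T_i\mu$ be the probability measure proportional to $\lambda_i\,d\mu$. The positive constants $c,C$ may change from line to line.

\begin{definition}\cite{BC24, TR19}
A law $P_n$ on $\X^n$ is $\lambda$-exchangeable if the measure $P_n(dx)/\prod_i\lambda_i(x_i)$ is invariant under permutations of the coordinates. A law on $\X^\infty$ is $\lambda$-exchangeable if all its marginals $P_n$ are. The laws $\otimes_iT_i\mu$ are called weighted i.i.d.
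\end{definition}

\quad The quantity to be estimated is
\[
\varepsilon_k(P_n):=\inf_{Q_n}|P_k-Q_{n,k}|_{TV},
\]
where $Q_n$ ranges over mixtures of weighted i.i.d.\ laws, and $P_k,Q_{n,k}$ are the marginals on the first $k$ coordinates.

\quad An {\em urn} is a multiset $\UU=\{x_1,\ldots,x_n\}$. We regard its {\em items} $j\in[n]$ as distinct even if their values agree, and abbreviate $\lambda_i(j):=\lambda_i(x_j)$. Let $(J_1,\ldots,J_n)$ be a random permutation of the items with probability proportional to $\prod_i\lambda_i(J_i)$, and let $P_\UU$ be the law of $(x_{J_1},\ldots,x_{J_n})$. This law is $\lambda$-exchangeable. Moreover, the conditional law of any $\lambda$-exchangeable sequence $X$ given its urn $\UU_X$ is $P_{\UU_X}$ \cite[Proposition 2.2]{Tang}. Thus upper bounds can be proved urn by urn.

\quad The normalizing constant of $J$ is the permanent of the matrix $(\lambda_i(j))$. In general, the {\em random matching} of a positive square matrix is a bijection between its rows and columns, drawn with probability proportional to the product of the selected entries. For two columns $v,v'$ of such a matrix, put
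\[
\rho(v,v'):=\frac{\sqrt{\per(v,v,\ldots)\,\per(v',v',\ldots)}}{\per(v,v',\ldots)},
\]
where the dots stand for the other columns. The Alexandrov--Fenchel inequality for permanents (see \cite{vL81}) states that
\begin{equation}\label{eq:AF}
\rho(v,v')\le1,
\end{equation}
and the same holds for rows. We call the maximum of $1-\rho$ over pairs of columns the {\em defect} of the matrix. For $I\subset[k]$, conditioning on $J_I:=(J_i)_{i\in I}$ leaves the random matching of the submatrix formed by the remaining rows and items. Denote its defect by $\delta(J_I)$.

\begin{definition}\label{def:net}
A cell structure with parameters $r\in(0,1]$ and $\Delta,\ell\ge1$ consists of a finite connected graph $G=(V,E)$, disjoint Borel sets $(A_a)_{a\in V}$ whose union contains the sample almost surely, and points $z_a\in A_a$, such that:
\begin{enumerate}[itemsep=3pt]
\item $\lambda_i(x)\ge r\lambda_i(y)$ for all $i$, whenever $x,y$ lie in the same cell $A_a$;
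\item the degrees of $G$ are at most $\Delta$, and its real cycle space is spanned by cycles of length at most $\ell$.
\end{enumerate}
The conductance of an edge $e=ab$ is $c_e:=\min(c_{ab},c_{ba})$, where
\begin{equation}\label{eq:flux}
c_{ab}:=\sum_{i=k+1}^n 1(X_i\in A_a)\,\min\left\{1,\frac{\lambda_i(z_b)}{\lambda_i(z_a)}\right\}.
\end{equation}
We write $R$ for the largest effective resistance between two vertices, and $m$ for the least number of points of $\UU_X$ in a cell.
\end{definition}

\quad Recall that the effective resistance between two vertices is the minimum of $\sum_e\theta_e^2/c_e$ over unit flows $\theta$ between them. Its reciprocal is the minimum of $\sum_{e=ab}c_e(\varphi(a)-\varphi(b))^2$ over $\varphi:V\to[0,1]$ taking the values $0$ and $1$ at the two vertices \cite[Chapter 2]{LP16}. Note that $G$ is ours to choose. If $\X$ is finite, the cells can be single points, and then $r=1$ for all weights.

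%------------------------------------------------------------------
\section{A combinatorial reduction}
\label{sc3}

\quad We first show that an urn with small defects is close to a single weighted i.i.d.\ law. Let $\mu_i$ be the law of $J_i$, and put $\mu(j):=\mu_1(j)/\lambda_1(j)$. We also view $\mu$ as a measure on $\X$.

\begin{theorem}\label{thm:comb}
Fix an urn. Assume that $\PP(J_i=j\,|\,J_I)\le\alpha$ for all $i\le k$, all $I\subset[k]\setminus\{i\}$ and all $j$. Let
\[
\bar\delta:=\max_{I\subset[k]}\E\,\delta(J_I),\qquad
\delta^*:=\max_{I\subset[k]}\max_{J_I}\delta(J_I),\qquad
D:=\left|P_{\UU,k}-\otimes_{i\le k}T_i\mu\right|_{TV}.
\]
Then, with an absolute constant $C$,
\begin{equation}\label{eq:comb}
D\le k^2(2\bar\delta+4\alpha)
\qquad\mbox{and}\qquad
D\le C(k\delta^*+k^2\alpha).
\end{equation}
If each value in the urn occurs at least $k+1/\alpha$ times, then $D\le Ck(\delta^*+\alpha)$.
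\end{theorem}

\begin{proof}
For $t<i\le k$, let $\mu_i^t$ be the conditional law of $J_i$ given $J_1,\ldots,J_t$.

{\em Step 1}. Fix $1\le t<i\le k$, and condition on $J_1,\ldots,J_{t-1}$. On the unused items, the law of $(J_t,J_i)$ has the form
\[
\pi(l,j)=\lambda_t(l)\lambda_i(j)B(l,j).
\]
Here $B(l,l)=0$, and for $l\ne j$, $B(l,j)=B(j,l)$ is proportional to the permanent of the submatrix left after also removing rows $t,i$ and items $l,j$. Write $\delta(l,j)$ for the defect of that submatrix.

\quad Take four distinct unused items $l,j,l',j'$. Remove rows $t,i$ and all four items, then add two columns $p,q$ chosen among the four, and call the permanent $\Pi(p,q)$. Up to a common factor, $B(l,j)=\Pi(l',j')$, and similarly for the other pairs. Put $\Gamma:=\prod_{p}\Pi(p,p)^{1/2}$, the product being over the four items. By the definition of the defect,
\[
(1-\delta(l,j))(1-\delta(l',j'))\,\Pi(l',j')\,\Pi(l,j)\le\Gamma.
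\]
By \eqref{eq:AF}, $\Gamma\le\Pi(p,q)\Pi(p',q')$ for each splitting of the four items into two pairs. Hence
\begin{multline}\label{eq:exchange}
(1-\delta(l,j))(1-\delta(l',j'))\,B(l,j)B(l',j')\\
\le\min\{B(l,j')B(l',j),\ B(l,l')B(j,j')\}.
\end{multline}

{\em Step 2}. Let $\omega$ be the measure on distinct quadruples with weights
\[
(1-\delta(l,j))(1-\delta(l',j'))\,\pi(l,j)\pi(l',j').
\]
Its mass is at least $1-\beta$, where $\beta:=2\sum\pi(l,j)\delta(l,j)+4\alpha$. By \eqref{eq:exchange}, $\omega$ lies below both of the probability measures $\pi(l,j)\pi(l',j')$ and $\pi(l,j')\pi(l',j)$. Taking marginals in $(l,j)$ gives $|\pi-\pi_1\otimes\pi_2|_{TV}\le\beta$, where $\pi_1,\pi_2$ are the marginals of $\pi$. After averaging over the conditioning, this reads $\E|\mu_i^t-\mu_i^{t-1}|_{TV}\le2\bar\delta+4\alpha$. So the distance between the law of $J_{[k]}$ and $\otimes_i\mu_i$ is at most
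\begin{equation}\label{eq:indep}
\sum_{i\le k}\E|\mu_i^{i-1}-\mu_i|_{TV}\le\binom k2(2\bar\delta+4\alpha).
\end{equation}

\quad Now take $t=1$. By \eqref{eq:exchange}, $\omega$ also lies below the measure
\[
\lambda_1(l)\lambda_1(l')B(l,l')\cdot\lambda_i(j)\lambda_i(j')B(j,j').
\]
This measure has mass at most one, by \eqref{eq:AF} for rows $1$ and $i$. Thus $\omega$ lies below its normalization. The $j$-marginal of the normalization is proportional to $\lambda_i(j)\sum_{j'}B(j,j')\lambda_i(j')=\lambda_i(j)\mu(j)$. Therefore
\begin{equation}\label{eq:common}
|\mu_i-T_i\mu|_{TV}\le2\bar\delta+4\alpha.
\end{equation}
Together, \eqref{eq:indep} and \eqref{eq:common} give the first bound in \eqref{eq:comb}. For the other two bounds, \eqref{eq:common} shows that it is enough to improve \eqref{eq:indep}.

{\em Step 3}. Put $\tau:=\delta^*+\alpha$. We may assume that $k\tau$ is less than a small absolute constant. Using \eqref{eq:exchange} in both directions,
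\[
\pi(l,j)\pi(l',j')=(1+O(\tau))\,\pi(l,j')\pi(l',j)
\]
for distinct items. Sum over $l',j'$. On either side, the pairs excluded by distinctness carry a fraction at most $4\alpha$ of the full sum. Hence
\begin{equation}\label{eq:mult}
\pi(l,j)=(1+O(\tau))\,\pi_1(l)\pi_2(j)\qquad\mbox{for }l\ne j.
\end{equation}

\quad Fix $i,j$, and consider the martingale $Y_t:=\mu_i^t(j)/\mu_i(j)$ for $0\le t<i$. Until item $j$ is drawn, \eqref{eq:mult} gives $Y_t=(1+O(\tau))Y_{t-1}$, and so $Y_t=1+O(k\tau)$. When $j$ is drawn, $Y$ drops to zero. Let $F_j:=\{j\in\{J_1,\ldots,J_{i-1}\}\}$. Orthogonality of the increments gives
\[
\E(Y_{i-1}-1)^2\le Ck\tau^2+(1+Ck\tau)\,\PP(F_j).
\]
The event $F_j$ contributes exactly $\PP(F_j)$ to the left side, and $\PP(F_j)\le k\alpha$. So
\begin{equation}\label{eq:chi}
\E\left[(Y_{i-1}-1)^2;\,F_j^c\right]\le C(k\tau^2+k^2\tau\alpha).
\end{equation}

\quad Let $Q'$ be the law of $k$ successive draws, the $i$th from $\mu_i$ conditioned on the unused items. Then $|Q'-\otimes_i\mu_i|_{TV}\le k^2\alpha$. The relative entropy of $\mu_i^{i-1}$ with respect to the $i$th step of $Q'$ is at most their $\chi^2$ divergence, which is at most
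\[
\sum_{j\ \mathrm{unused}}\mu_i(j)\left(\frac{\mu_i^{i-1}(j)}{\mu_i(j)}-1\right)^2.
\]
By \eqref{eq:chi} and the chain rule, the relative entropy of the law of $J_{[k]}$ with respect to $Q'$ is at most $C(k\tau+k^2\alpha)^2$. Pinsker's inequality gives the second bound in \eqref{eq:comb}.

{\em Step 4}. Under the last hypothesis, we use values in place of items. The unused items with a given value $a$ have equal mass under $\pi_2$, and there are at least $1/\alpha$ of them. Summing \eqref{eq:mult} over them shows that $Y_t:=\PP(X_i=a\,|\,J_{[t]})/\PP(X_i=a)$ always satisfies $Y_t=(1+O(\tau))Y_{t-1}$. Thus $\E(Y_{i-1}-1)^2\le Ck\tau^2$. The relative entropy of $P_{\UU,k}$ with respect to the product of its marginals is then at most $Ck^2\tau^2$, and Pinsker's inequality applies again.
\end{proof}

\quad The measure $T_1\mu$ is the conditional law of $X_1$ given the urn. So the approximating law is built from the weighted empirical distribution that is used in conformal prediction \cite{TR19}. For entropy methods in the exchangeable case, see \cite{GJK24}.

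%------------------------------------------------------------------
\section{A probabilistic bound}
\label{sc4}

\quad We now bound the defect. Consider a positive square matrix with columns $u_x,u_y$ and $(v_j)_{j\in\mathcal J}$. Let $H$ be a finite graph whose vertex set $W$ contains $x$ and $y$, with oriented edges $f=(f^-,f^+)$. Attach a positive vector $u_w$ to each of the other vertices. Suppose that each $j\in\mathcal J$ is assigned to an edge $(j^-,j^+)$ of $H$, and that for some $\kappa>0$,
\begin{equation}\label{eq:dom}
v_j\ge\kappa\,(u_{j^-}+u_{j^+})\qquad\mbox{coordinatewise, for all } j\in\mathcal J.
\end{equation}

\quad Draw the random matching, and let $i_j$ be the row matched to column $j$. Given the matching, declare the columns $j\in\mathcal J$ {\em active} independently, with probabilities
\begin{equation}\label{eq:active}
q_j:=\frac{2\kappa\min\{u_{j^-}(i_j),u_{j^+}(i_j)\}}{v_j(i_j)}.
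\end{equation}
Give each active column an independent angle $\phi_j\in\mathbb R/2\pi\mathbb Z$ with density $(1+\cos\phi)/2\pi$. For $\psi\in\mathbb R^W$, put $(d\psi)_j:=\psi_{j^+}-\psi_{j^-}$. An {\em estimator} is a measurable complex function $U$ of the angles such that
\begin{equation}\label{eq:cov}
|U|\le1,\qquad U(\phi+d\psi)=e^{\ii(\psi_x-\psi_y)}U(\phi)\quad\mbox{for all }\psi.
\end{equation}
It may depend on the matching and on the active set.

\begin{theorem}\label{thm:reverse}
Every estimator satisfies $\rho(u_x,u_y)\ge\re\E\,U$.
\end{theorem}

\begin{proof}
{\em Step 1}. Write $v_j=\kappa u_{j^-}+\kappa u_{j^+}+u_j$, where $u_j\ge0$ is the remainder. We use $W\sqcup\mathcal J$ as a set of labels, with unit vectors $\ee_w$. For an integer vector $N$ indexed by labels, let $p(N)$ be the coefficient of $z^N$ in $\prod_j(\kappa z_{j^-}+\kappa z_{j^+}+z_j)$. Let $F(N)$ be the permanent with $N_w$ columns equal to $u_w$, or zero if this does not describe a square matrix. By multilinearity,
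\begin{equation}\label{eq:expand}
\per\big(u_w,u_{w'},(v_j)_{j\in\mathcal J}\big)=\sum_Np(N)F(N+\ee_w+\ee_{w'}).
\end{equation}

\quad Given the matching, label the columns independently. Column $j$ receives $j^-$, $j^+$ or $j$ with probabilities proportional to $\kappa u_{j^-}(i_j)$, $\kappa u_{j^+}(i_j)$ and $u_j(i_j)$. If $Z$ is the permanent of the original matrix, the vector of label counts has law
\[
\nu(N)=p(N)F(N+\ee_x+\ee_y)/Z.
\]
Put $b:=\ee_x-\ee_y$. Exchanging the two factors $F$ gives the identity
\[
Z^2\,\nu(N)\,\nu(N+b)=\big[p(N)F(N+2\ee_x)\big]\cdot\big[p(N+b)F(N+b+2\ee_y)\big].
\]
Take square roots and sum over $N$. The Cauchy--Schwarz inequality and \eqref{eq:expand} yield
\begin{equation}\label{eq:aff}
\rho(u_x,u_y)\ge\sum_N\sqrt{\nu(N)\nu(N+b)}.
\end{equation}

{\em Step 2}. Each of the labels $j^\pm$ has probability at least $q_j/2$. So the labels can be generated by letting each active column choose between $j^-$ and $j^+$ with a fair coin, while each inactive column uses the residual law. The right side of \eqref{eq:aff} is concave in $\nu$. We may therefore condition on the matching, the active set $\mathcal A$ and the inactive labels, and average afterwards. Up to a translation, the conditional law of the counts is the law $\nu'$ of
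\[
\partial\omega:=\sum_{j\in\mathcal A}\omega_j(\ee_{j^+}-\ee_{j^-}),\qquad\omega\mbox{ uniform on }\{0,1\}^{\mathcal A}.
\]

{\em Step 3}. On the torus of angles, with normalized Haar measure, define
\[
g_N(\phi):=2^{-|\mathcal A|/2}\sum_{\omega:\,\partial\omega=N}e^{\ii\omega\cdot\phi}.
\]
Then $\|g_N\|_2^2=\nu'(N)$ and $g_N(\phi+d\psi)=e^{\ii N\cdot\psi}g_N(\phi)$. Moreover, $|\sum_Ng_N|^2=\prod_{j\in\mathcal A}(1+\cos\phi_j)$ is the density of the angles. By \eqref{eq:cov} and translation invariance, $\int Ug_N\overline{g_{N'}}=0$ unless $N'=N+b$. Hence the conditional expectation of $U$ has modulus
\[
\Big|\sum_N\int Ug_N\overline{g_{N+b}}\Big|\le\sum_N\sqrt{\nu'(N)\nu'(N+b)}.
\]
Averaging finishes the proof.
\end{proof}

\quad The point of Theorem \ref{thm:reverse} is that it needs no information about correlations in the random matching. Once the matching is given, all remaining variables are independent. We can now prove the main result.

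\begin{theorem}\label{thm:main}
There is a constant $C=C(r,\Delta)\ge1$ with the following property. Let $P_n$ be $\lambda$-exchangeable, fix a cell structure as in Definition \ref{def:net}, and put
\[
\eta:=\min\left\{1,\ R+\frac1m+\sum_{e\in E}\exp\left(-\frac{c_e}{C\ell^2}\right)\right\}.
\]
Then
\begin{equation}\label{eq:main1}
\varepsilon_k(P_n)\le Ck^2\,\E\,\eta.
\end{equation}
If $\eta\le\eta_*$ and $m\ge m_*$ almost surely, for constants $\eta_*$ and $m_*$, then
\begin{equation}\label{eq:main2}
\varepsilon_k(P_n)\le C\left(k\eta_*+\frac{k^2}{m_*}\right).
\end{equation}
The term $k^2/m_*$ can be omitted if the cells are single points.
\end{theorem}

\begin{proof}
Condition on the urn. We may assume $m\ge2k+4$, since otherwise $k\eta\ge1/4$. Interchanging two items of one cell changes the weight of a matching by a factor of at most $r^{-2}$. So Theorem \ref{thm:comb} applies with $\alpha=r^{-2}/(m-k)$. It remains to show that for $I\subset[k]$,
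\begin{equation}\label{eq:goal}
\delta(J_I)\le C\,\E(\eta\,|\,J_I).
\end{equation}
Fix $J_I$ and two remaining items $x,y$, with columns $u_x,u_y$.

{\em Step 1}. Form $H$ by subdividing each edge $e$ of $G$ with a new vertex, also called $e$, and joining $x$ and $y$ to their cells. We call these last two edges {\em pendant} and the others {\em inner}. Put
\[
u_a(i):=\lambda_i(z_a)\quad\mbox{for }a\in V,\qquad u_e:=\min(u_a,u_b)\quad\mbox{for }e=ab.
\]
Each remaining item $j\ne x,y$ in cell $a$ may be assigned to any edge of $H$ at $a$, and \eqref{eq:dom} holds with $\kappa=r/2$. By \eqref{eq:active}, $q_j\ge r^2$ on a pendant edge. On the edge from $a$ to $e=ab$,
\begin{equation}\label{eq:q}
q_j\ge r^2\min\{1,\lambda_{i_j}(z_b)/\lambda_{i_j}(z_a)\}.
\end{equation}

\quad Since Theorem \ref{thm:reverse} holds for each assignment, we can assign the items independently and uniformly at random. Let $n_f$ be the number of active columns on the edge $f$. Given the matching, $n_f$ is a sum of independent Bernoulli variables. Its mean $\bar n_f$ is at least $c(m-k-2)$ if $f$ is pendant, and at least $c(c_e-2)$ if $f$ is half of $e$. If some $c_e<4$, then $\eta\ge\exp(-4)$ and we take $U=0$. From now on assume that all $c_e\ge4$. Let $\theta$ be the unit flow from $y$ to $x$ in $H$ obtained from the flow of least energy between their cells in $G$. Then
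\begin{equation}\label{eq:energy}
\sum_f\frac{\theta_f^2}{\bar n_f}\le C\left(R+\frac1m\right).
\end{equation}

{\em Step 2}. Condition also on the assignment and the active set. If some $n_f=0$, take $U=0$. Otherwise, let $\Phi_f\in(-\pi,\pi]$ be the argument of the sum of $e^{\ii\phi_j}$ over the active columns on $f$. These sums are nonzero almost surely, and the $\Phi_f$ are independent and symmetric. Since $\E e^{\ii\phi_j}=1/2$, Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\PP(|\Phi_f|\ge t)\le4\exp(-cn_ft^2).
\end{equation}
Let $O$ be the set where all the sums are nonzero and $|\Phi_f|<\pi/(2\ell)$ on every inner edge. Define
\[
U(\phi+d\psi):=\exp\Big(\ii\sum_f\theta_f\Phi_f(\phi)+\ii(\psi_x-\psi_y)\Big)\qquad\mbox{for }\phi\in O,\ \psi\in\mathbb R^W,
\]
and $U:=0$ at all other points.

\quad To see that $U$ is well defined, suppose that both $\phi$ and $\phi+d\psi$ lie in $O$. Put $\chi_f:=\Phi_f(\phi+d\psi)-\Phi_f(\phi)$, so that $\chi_f\equiv\psi_{f^+}-\psi_{f^-}$ modulo $2\pi$. The circulation of $\chi$ around a cycle of length at most $2\ell$ is a multiple of $2\pi$ of modulus less than $2\pi$, so it is zero. Such cycles span the cycle space of $H$. Hence $\chi$ is the gradient of a real function $\tilde\psi$, and $\tilde\psi-\psi$ is constant modulo $2\pi$. It follows that $\sum_f\theta_f\chi_f=\tilde\psi_x-\tilde\psi_y\equiv\psi_x-\psi_y$, as required. Thus $U$ is an estimator.

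{\em Step 3}. We have $1-\re U\le\frac12(\sum_f\theta_f\Phi_f)^2+2\cdot1_{O^c}$. By \eqref{eq:tail}, the mean of $1-\re U$ over the angles is at most
\begin{equation}\label{eq:angles}
C\sum_f\frac{\theta_f^2}{n_f+1}+C\sum_{f\ \mathrm{inner}}\exp(-cn_f/\ell^2).
\end{equation}
This remains true if some $n_f=0$, since $|\theta_f|=1$ on pendant edges. Given the matching, $\E s^{n_f}\le\exp(-(1-s)\bar n_f)$ for $s\in[0,1]$, and integrating in $s$ gives $\E(n_f+1)^{-1}\le1/\bar n_f$. Now average \eqref{eq:angles} and use \eqref{eq:energy}. Given the matching, the mean of $1-\re U$ is at most $C\eta$. Theorem \ref{thm:reverse} then gives \eqref{eq:goal}.
\end{proof}

\quad With a single cell we have $\eta=1/n$, which gives the Diaconis--Freedman rate $k^2/n$. Because the proof works urn by urn, the cell structure may be chosen after seeing the urn. The weights may also be multiplied by a common positive function before the conductances are computed.

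\quad Next we let $n\to\infty$ on a finite alphabet. Define $c_{ab}^\infty$ by \eqref{eq:flux}, with single points as cells and the sum over all $i\ge1$. Let $G_\infty$ be the graph on the symbols that occur in $X$, in which $ab$ is an edge if $c^\infty_{ab}=c^\infty_{ba}=\infty$. Thus $G_\infty$ is connected exactly when the limiting resistance between any two of these symbols is zero. It is measurable with respect to the exchangeable $\sigma$-field $\mathcal E$.

\begin{corollary}\label{cor:infinite}
Let $(X_1,X_2,\ldots)$ be $\lambda$-exchangeable on a finite set, with arbitrary weights. Its conditional law given $\mathcal E$ is almost surely weighted i.i.d.\ if and only if $G_\infty$ is almost surely connected.
\end{corollary}

\begin{proof}
The law of $(X_1,\ldots,X_n)$ given its urn $\UU_n$ and all later terms is $P_{\UU_n}$. By the general decomposition theorem of \cite{Dyn78}, almost every conditional law given $\mathcal E$ is $\lambda$-exchangeable and trivial on $\mathcal E$. So we may assume that $\mathcal E$ is trivial. Then $G_\infty$ is deterministic, and $P_{\UU_n,k}\to P_k$ by reverse martingale convergence.

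\quad If $G_\infty$ is connected, use it as the graph $G$. Then $\E\eta\to0$. By the proof of Theorem \ref{thm:main}, the distance from $P_{\UU_n,k}$ to the compact set of weighted i.i.d.\ laws tends to zero in mean. Hence $P_k=\otimes_{i\le k}T_i\mu$ for each $k$, with $\mu$ determined by $P_1$.

\quad The converse is the argument of Aldous and Pitman \cite{AP79}. Let the law be $\otimes_iT_i\mu$. For $a,b$ in the support of $\mu$, the sum $c^\infty_{ab}$ has independent bounded terms. It is therefore finite exactly when $\sum_i\min\{T_i\mu(a),T_i\mu(b)\}<\infty$, a condition symmetric in $a,b$. If $A$ were a proper component of $G_\infty$, then
\[
\sum_i\big(1(X_i\in A)-1(T_i\mu(A)>1/2)\big)
\]
would have finitely many nonzero terms. It would be a nonconstant $\mathcal E$-measurable variable, which is impossible.
\end{proof}

\quad Corollary \ref{cor:infinite} is a version, for an individual law, of the criterion in \cite[Theorem 8]{BC24}. It shows that on finite alphabets \eqref{eq:main1} is a finite bound of the kind asked for in \cite{Tang}.

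%------------------------------------------------------------------
\section{Lower bounds}
\label{sc5}

\quad In this section we show that a test function of small energy obstructs de Finetti's theorem for typical urns.

\begin{theorem}\label{thm:lower}
Let $X_1,\ldots,X_n$ be weighted i.i.d., with $\lambda_1=\cdots=\lambda_k$. Let $\varphi:\X\to[0,1]$ be measurable, with $\Var\varphi(X_1)>0$. Then, with an absolute constant $c>0$,
\[
\E\,\varepsilon_k(P_{\UU_X})\ge c\,k\,\frac{(\Var\varphi(X_1))^2}{\sum_{i=1}^n\Var\varphi(X_i)}.
\]
\end{theorem}

\begin{proof}
Given $X$, draw independent $\beta_i\sim\mathrm{Bernoulli}(\varphi(X_i))$, and let $S:=\sum_{i\le k}\beta_i$. Under a mixture of weighted i.i.d.\ laws, $S$ is a mixture of binomials. Under $P_\UU$, its generating function is proportional to
\[
\frac{\partial^{\,n-k}}{\partial s_{k+1}\cdots\partial s_n}\bigg|_{s=0}\ \prod_{j=1}^n\Big(\lambda_1(j)\big(1-\varphi(x_j)+z\varphi(x_j)\big)+\sum_{i>k}s_i\lambda_i(j)\Big).
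\]
The product does not vanish when all variables lie in the open upper half-plane. Differentiation and substitution of real values preserve this property, unless the result is identically zero \cite[Lemma 2.4]{Wag11}. So the generating function has only real zeros. Given the urn, $S$ is thus distributed as a sum of independent Bernoulli variables with some means $p_1,\ldots,p_k$. The next lemma compares such a sum with all binomial mixtures; for a single binomial, see \cite{Ehm91}.

\begin{lemma}\label{lem:bin}
Let $p:=\frac1k\sum_jp_j$ and $\sigma^2:=\sum_j(p_j-p)^2$. The total variation distance between the law of $S$ and any mixture of the laws $\Bin(k,q)$, $q\in[0,1]$, is at least $c\sigma^2/k$.
\end{lemma}

\begin{proof}
We may assume $0<p<1$. Let $f(y):=\exp(-(y-y_0)^2/(Kk))$, where $K$ is a large absolute constant, and write $\nabla f(y):=f(y+1)-f(y)$. Let $Y$ be the sum of a $\Bin(k-1,p)$ variable and an independent uniform variable on $[0,1]$. For $|y_0-\E Y|\le\sqrt k$,
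\[
\E\nabla f(\Bin(k-1,p))=\E f'(Y)=\frac2{Kk}\left(y_0-\E Y+O(\sqrt k/K)\right).
\]
So we can choose $y_0$ in this range to make the expression zero. The derivative of $\E f(\Bin(k,q))$ in $q$ is $k\,\E\nabla f(\Bin(k-1,q))$. Now $\nabla f$ changes sign once, from positive to negative, and binomial likelihood ratios are monotone. Hence the derivative is nonnegative for $q<p$ and nonpositive for $q>p$. Every binomial mixture therefore gives $f$ a mean of at most $\E f(\Bin(k,p))$.

\quad Let $S_s$ be a Bernoulli sum with means $p+s(p_j-p)$, and let $S_s^{jl}$ be the same sum without terms $j$ and $l$. Differentiating and using $\sum_j(p_j-p)=0$, we get
\[
\frac d{ds}\E f(S_s)=-\frac s{2k}\sum_{j\ne l}(p_j-p_l)^2\,\E\nabla^2f(S_s^{jl}).
\]
We have $-f''(y)\ge\frac2{Kk}\big(1-\frac{3(y-y_0)^2}{Kk}\big)$ for all $y$, and $\E(S_s^{jl}-y_0)^2\le Ck$. Thus $-\E\nabla^2f(S_s^{jl})\ge1/(Kk)$ when $K$ is large. Integration over $s\in[0,1]$ gives $\E f(S)-\E f(\Bin(k,p))\ge\sigma^2/(2Kk)$. Since $0\le f\le1$, the lemma follows.
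\end{proof}

\quad We return to the theorem. Here $p=\E(\varphi(X_1)\,|\,\UU_X)$, and
\[
\sigma^2=kp(1-p)-\Var(S\,|\,\UU_X)=-k(k-1)\Cov(\beta_1,\beta_2\,|\,\UU_X).
\]
Without the conditioning, $\beta_1$ and $\beta_2$ are independent. So $\E\sigma^2=k(k-1)\Var p$. The sum $\Sigma:=\sum_{i\le n}\varphi(X_i)$ is a function of the urn, which gives $\Cov(p,\Sigma)=\Var\varphi(X_1)$. Hence $\Var p\ge(\Var\varphi(X_1))^2/\Var\Sigma$, and Lemma \ref{lem:bin} completes the proof.
\end{proof}

\quad On a finite alphabet, the upper and lower bounds match for arbitrary weights, up to factors that depend only on $k$ and the alphabet size.

\begin{corollary}\label{cor:twosided}
Let $\X$ have $q\ge2$ points, and let the $X_i$ be independent with positive probability mass functions $\lambda_i$. Let $\bar R$ be the largest effective resistance in the complete graph on $\X$ with conductances $\bar c_{ab}:=\sum_{i>k}\min\{\lambda_i(a),\lambda_i(b)\}$, where $n>k$. Then
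\[
c\min\{1,k\bar R\}\le\sup_{\lambda_1,\ldots,\lambda_k}\E\,\varepsilon_k(P_{\UU_X})\le C(q)\,k^2\bar R.
\]
\end{corollary}

\begin{proof}
Choose $a,b$ at resistance $\bar R$, and let $\varphi$ minimize the energy subject to $\varphi(a)=0$ and $\varphi(b)=1$. A product of two probabilities is at most their minimum, so $\sum_{i>k}\Var\varphi(X_i)\le1/\bar R$. Take $\lambda_1=\cdots=\lambda_k$ with mass at least $1/3$ at each of $a,b$. Theorem \ref{thm:lower} gives the lower bound.

\quad Every cut has total conductance at least $1/\bar R$. So there is a spanning tree $G$ whose edges satisfy $\bar c_{ab}\ge1/(q^2\bar R)$. For this tree, $m\ge\min_ec_e$ and $\eta\le C(q)\sum_e\min(1,1/c_e)$. The variable $c_{ab}$ has mean $\bar c_{ab}$ and variance at most $\bar c_{ab}$. Chebyshev's inequality gives $\E\min(1,1/c_{ab})\le6/\bar c_{ab}$. Now apply \eqref{eq:main1} to each urn and average.
\end{proof}

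%------------------------------------------------------------------
\section{Lipschitz weights and the role of dimension}
\label{sc6}

\quad Let $L\ge2$ and $m\ge1$ be integers, and put $V:=\{0,\ldots,L-1\}^d$. Consider weights on $[0,L)^d$ such that
\begin{equation}\label{eq:lip}
|\log\lambda_i(x)-\log\lambda_i(y)|\le\|x-y\|_1\qquad\mbox{for all }i,x,y.
\end{equation}
Call a $\lambda$-exchangeable law {\em admissible} if almost surely each cell $a+[0,1)^d$, $a\in V$, contains at least $m$ observations. Let $\varepsilon^{\mathrm{cube}}$ be the supremum of $\varepsilon_k(P_n)$ over all $n\ge k$, all weights satisfying \eqref{eq:lip} and all admissible $P_n$. Define $\varepsilon^{\mathrm{grid}}$ in the same way with $\X=V$.

\begin{theorem}\label{thm:lip}
Let $R_d(L)$ be as in \eqref{eq:intro}. Up to constants depending only on $d$,
\[
\varepsilon^{\mathrm{cube}}\asymp\min\left\{1,\frac{k(k+R_d(L))}m\right\},
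\qquad
\varepsilon^{\mathrm{grid}}\asymp\min\left\{1,\frac{kR_d(L)}m\right\}.
\]
In particular, for fixed $k\ge2$, these errors tend to zero as $m\to\infty$ uniformly in $L$ if and only if $d\ge3$.
\end{theorem}

\begin{proof}
Use the unit cells, the points $z_a=a$ and the nearest neighbor graph. This cell structure has $r=e^{-d}$, $\Delta=2d$ and $\ell=4$. For the upper bounds we may assume that $kR_d(L)/m$ is less than a small constant.

{\em Upper bounds for $d\le2$}: By \eqref{eq:lip}, every conductance is at least $cm$. With unit conductances, the resistances in the box are at most $CR_d(L)$ \cite[Chapter 2]{LP16}. So $R\le CR_d(L)/m$. Our assumption makes $(\log L)/m$ small, and thus the exponential term in $\eta$ is at most $dL^de^{-cm}\le C/m$. Now apply \eqref{eq:main2}.

{\em Upper bounds for $d\ge3$}: Here $L$ may be arbitrarily large compared with $m$, so a different estimator is needed. We use the following version of the unpredictable paths of \cite{BPP98, HM98}. A proof is included because the paths must stay inside the box.

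\begin{lemma}\label{lem:path}
Let $d\ge3$ and $a,b\in V$. There is a random self-avoiding path $\gamma$ from $a$ to $b$ in $V$ such that $\E\exp(c|\gamma\cap\gamma'|)\le C$. Here $\gamma'$ is an independent copy, $|\gamma\cap\gamma'|$ counts common vertices, and $c,C$ depend only on $d$.
\end{lemma}

\begin{proof}
We may assume that $T:=\|a-b\|_\infty=b_1-a_1>0$. Choose a cube $\mathcal C\subset[0,L-1]^d$ of side $T$, with integer corners, that contains $a$ and $b$. Let $g$ be the piecewise linear curve which is at $a$, the center of $\mathcal C$, and $b$ at times $0$, $T/2$ and $T$. Its first coordinate is $a_1+t$, and its distance from $\partial\mathcal C$ is at least $\min(t,T-t)$.

\quad Let $\mathcal D_p$ be the family of intervals $[q2^p,(q+2)2^p]\subset[0,T]$ with integer $q$. Put
\[
h(t):=\sum_{p\ge0}\frac{2^{-p/4}}{20}\sum_{I\in\mathcal D_p}\dist(t,\mathbb R\setminus I)\,\xi_I,
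\]
where the $\xi_I$ are independent and uniform on $\{0\}\times[0,1]^2\times\{0\}^{d-3}$. The function $h$ is $1$-Lipschitz in each coordinate and vanishes at $0$ and $T$. So $g+h$ stays in $\mathcal C$. Join the points $\lfloor g(t)+h(t)\rfloor$, $t=0,\ldots,T$, by shortest lattice paths, and erase loops to obtain $\gamma$. The pieces have bounded length and advance by one in the first coordinate. Hence
\[
|\gamma\cap\gamma'|\le C\sum_{t=0}^T1_{F_t},\qquad F_t:=\{\|h(t)-h'(t)\|_\infty\le7\}.
\]

\quad Let $\mathcal F_s$ be generated by $h'$ and by those $\xi_I$ with $\min I<s$. Then $F_s\in\mathcal F_s$. Suppose that $2^{p+1}\le\min(t-s,T-t)<2^{p+2}$ with $p\ge0$. There is $I\in\mathcal D_p$ inside $(s,T)$ with $\dist(t,\mathbb R\setminus I)\ge2^{p-1}$. Integrating over this $\xi_I$ alone gives $\PP(F_t\,|\,\mathcal F_s)\le C2^{-3p/2}$. So $\sum_{t\ge s}\PP(F_t\,|\,\mathcal F_s)\le C_1$ for all $s$. Expanding powers and conditioning successively, we get $\E(\sum_t1_{F_t})^q\le q!\,C_1^q$ for all $q$, which proves the lemma.
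\end{proof}

\quad Fix an urn, a value of $J_I$ and two remaining items $x,y$. Form $H$ as in the proof of Theorem \ref{thm:main}, but now divide the items of each cell as evenly as possible among its edges, in a fixed way. By \eqref{eq:q} and \eqref{eq:lip}, $\bar n_f\ge cm$ for every edge and every matching. Given the matching, the variables
\[
Y_f:=\frac2{\bar n_f}\sum_{j\ \mathrm{active\ on}\ f}e^{\ii\phi_j}
\]
are independent, with $\E Y_f=1$ and $\E|Y_f|^2\le1+4/\bar n_f$.

\quad Take $\gamma$ from Lemma \ref{lem:path}, running from the cell of $y$ to the cell of $x$, and extend it to a path from $y$ to $x$ in $H$. Multiply the $Y_f$ along this path, conjugating $Y_f$ when $f$ is traversed backwards. Let $Z$ be the average of the product over $\gamma$. Then $\E Z=1$. Two extended paths share at most $2|\gamma\cap\gamma'|$ edges, so for large $m$,
\[
\E|Z-1|^2\le\E(1+C/m)^{2|\gamma\cap\gamma'|}-1\le C'/m.
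\]
Put $U:=Z/|Z|$, with $U:=0$ if $Z=0$. This is an estimator, and $1-\re U\le2|Z-1|^2$. Theorem \ref{thm:reverse} gives $\delta^*\le C/m$. Both upper bounds now follow from Theorem \ref{thm:comb} with $\alpha=r^{-2}/(m-k)$.

{\em The lower bound $kR_d(L)/m$}: Let $\mu$ be counting measure on $V$, and $w_a(x):=\exp(-\|x-a\|_1)$. Give the first $k$ indices the weight $w_0+w_b$, where $b:=(L-1,\ldots,L-1)$. For each $a\in V$, add
\[
n_a:=\left\lceil K\big(m+\log(1+\|a\|_\infty)\big)\right\rceil
\]
indices with weight $w_a$, where $K$ is a large constant. Let $X$ have law $\otimes_iT_i\mu$. Below, $c$ and $C$ do not depend on $K$.

\quad Put $L':=\min(L,\lfloor e^m\rfloor)$, so that $R_d(L')\ge\frac12\min(R_d(L),m)$. Let $\varphi(a)$ be the minimum of $1$ and
\[
\frac a{L'-1}\quad(d=1),\qquad\frac{\log(1+\|a\|_\infty)}{\log L'}\quad(d=2),\qquad\|a\|_\infty\quad(d\ge3).
\]
Then $\varphi(0)=0$ and $\varphi(b)=1$, which gives $\Var\varphi(X_1)\ge c$. The squared increments of $\varphi$ over the edges sum to at most $C/R_d(L')$.

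\quad Bound $(\varphi(a)-\varphi(a'))^2$ by the Cauchy--Schwarz inequality along a shortest path. An edge with a nonzero increment is used by at most $Ct^{2d}$ pairs at distance $t$, and these pairs have $n_a\le CKmt$. Therefore
\[
\sum_{i>k}\Var\varphi(X_i)\le\sum_{a,a'}n_ae^{-\|a-a'\|_1}(\varphi(a)-\varphi(a'))^2\le\frac{CKm}{R_d(L')}.
\]
Theorem \ref{thm:lower} yields, on the grid as well as on the cube,
\begin{equation}\label{eq:low}
\E\,\varepsilon_k(P_{\UU_X})\ge\frac cK\min\left\{1,\frac{kR_d(L)}m\right\}\ge\frac c{Km}.
\end{equation}
An observation with weight $w_a$ equals $a$ with probability at least $c$. By Chernoff's bound, the probability that some cell has fewer than $m$ points is at most $\sum_ae^{-cn_a}\le Ce^{-cKm}$ when $K$ is large. For $K$ large enough, depending only on $d$, this is less than half of the last term in \eqref{eq:low}. So some admissible urn law has error at least half of the middle term.

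{\em The lower bound $k^2/m$ on the cube}: Take an urn with $m':=\max(m,2k)$ distinct points in each cell. Let $\lambda_i=w_0$ for $i\le k$, and $\lambda_i\equiv1$ otherwise. Let $S$ count those of $X_1,\ldots,X_k$ that lie in $[0,1)^d$. Given the other $k-1$, each lies there with probability at least $c$. Hence $P_\UU(S\ge s)\ge c$ for some integer $s\ge\max(2,ck)$.

\quad Let $F$ be the event that $X_1,\ldots,X_k$ include a repeated point or a point outside the urn. Then $P_\UU(F)=0$. The probability that $s$ i.i.d.\ draws are distinct members of a given set of size $m'$ is largest for the uniform law, so it is at most $1-\zeta$, where $\zeta:=1-\exp(-s(s-1)/(2m'))$. Thus a mixture $Q$ at distance $\epsilon$ from $P_{\UU,k}$ satisfies
\[
\epsilon\ge Q(F)\ge\zeta\,Q(S\ge s)\ge\zeta(c-\epsilon).
\]
This gives $\epsilon\ge c\zeta/2$, which is at least a constant times $\min(1,k^2/m)$.
\end{proof}

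\quad If the condition on the cell counts fails with probability $p$, the upper bounds hold with $p$ added, since that condition depends only on the urn. Theorem \ref{thm:lip} also shows that the exponential term of Theorem \ref{thm:main} is not needed for log-Lipschitz weights on a box. We have not determined the best form of that term on a general graph.

\begin{thebibliography}{99}

\bibitem{AMMSS18} E.~Abbe, L.~Massouli\'e, A.~Montanari, A.~Sly, and N.~Srivastava. Group synchronization on grids. {\em Math. Stat. Learn.}, 1:227--256, 2018.

\bibitem{Aldous85} D.~Aldous. Exchangeability and related topics. In {\em \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII}, pages 1--198. Springer, 1985.

\bibitem{AP79} D.~Aldous and J.~Pitman. On the zero-one law for exchangeable events. {\em Ann. Probab.}, 7:704--723, 1979.

\bibitem{BC24} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. De Finetti's theorem and related results for infinite weighted exchangeable sequences. {\em Bernoulli}, 30:3004--3028, 2024.

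\bibitem{BPP98} I.~Benjamini, R.~Pemantle, and Y.~Peres. Unpredictable paths and percolation. {\em Ann. Probab.}, 26:1198--1211, 1998.

\bibitem{Ben76} C.~H. Bennett. Efficient estimation of free energy differences from Monte Carlo data. {\em J. Comput. Phys.}, 22:245--268, 1976.

\bibitem{DF80} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. {\em Ann. Probab.}, 8:745--764, 1980.

\bibitem{Dyn78} E.~B. Dynkin. Sufficient statistics and extreme points. {\em Ann. Probab.}, 6:705--730, 1978.

\bibitem{Ehm91} W.~Ehm. Binomial approximation to the Poisson binomial distribution. {\em Statist. Probab. Lett.}, 11:7--16, 1991.

\bibitem{GS22} C.~Garban and T.~Spencer. Continuous symmetry breaking along the Nishimori line. {\em J. Math. Phys.}, 63:093302, 2022.

\bibitem{GJK24} L.~Gavalakis, O.~Johnson, and I.~Kontoyiannis. Finite de Finetti bounds in relative entropy. arXiv:2407.12921, 2024.

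\bibitem{GVW88} R.~D. Gill, Y.~Vardi, and J.~A. Wellner. Large sample theory of empirical distributions in biased sampling models. {\em Ann. Statist.}, 16:1069--1112, 1988.

\bibitem{HM98} O.~H\"aggstr\"om and E.~Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. {\em Ann. Probab.}, 26:1212--1231, 1998.

\bibitem{HS55} E.~Hewitt and L.~J. Savage. Symmetric measures on Cartesian products. {\em Trans. Amer. Math. Soc.}, 80:470--501, 1955.

\bibitem{Hol82} A.~S. Holevo. {\em Probabilistic and Statistical Aspects of Quantum Theory}. North-Holland, 1982.

\bibitem{KTW26} A.~Klippel, L.~Taggi, and W.~Wu. Dimer model and random lattice permutations with general weights. arXiv:2609.29671, 2026.

\bibitem{Lau88} S.~L. Lauritzen. {\em Extremal Families and Systems of Sufficient Statistics}. Springer, 1988.

\bibitem{LP16} R.~Lyons and Y.~Peres. {\em Probability on Trees and Networks}. Cambridge University Press, 2016.

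\bibitem{PO56} O.~Penrose and L.~Onsager. Bose--Einstein condensation and liquid helium. {\em Phys. Rev.}, 104:576--584, 1956.

\bibitem{PS14} Y.~Peres and A.~Sly. Rigidity and tolerance for perturbed lattices. arXiv:1409.4490, 2014.

\bibitem{Taggi22} L.~Taggi. Uniformly positive correlations in the dimer model and macroscopic interacting self-avoiding walk in $\mathbb Z^d$, $d\ge3$. {\em Comm. Pure Appl. Math.}, 75:1183--1236, 2022.

\bibitem{Tang} W.~Tang. Finite and infinite weighted exchangeable sequences. arXiv:2306.11584.

\bibitem{TR19} R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas. Conformal prediction under covariate shift. In {\em Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{vL81} J.~H. van Lint. Notes on Egoritsjev's proof of the van der Waerden conjecture. {\em Linear Algebra Appl.}, 39:1--8, 1981.

\bibitem{Wag11} D.~G. Wagner. Multivariate stable polynomials: theory and applications. {\em Bull. Amer. Math. Soc.}, 48:53--84, 2011.

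\end{thebibliography}
\end{document}
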